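\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[square,numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\push}{\mathrm{push}}
\newcommand{\pull}{\mathrm{pull}}
\newcommand{\Path}{\textsc{Path}}
\newcommand{\Storage}{\textsc{Storage}}

\title{Motion planning with restricted push and pull moves: a classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A robot on a grid with fixed obstacles moves one box by one cell at a time. Each box has a type, which lists the directions in which it can be pushed and those in which it can be pulled. We determine the complexity of reaching a goal for every set of types, in every dimension $d\geq2$. Provided some move is allowed, the problem is \NP-complete if no type moves in two opposite directions, or if all moves are pushes along one axis. It is \PSPACE-complete in all other cases, for example when boxes have only left and right handles. The storage version is \PSPACE-complete as soon as one type moves in two opposite directions. Thus Sokoban with only horizontal pushes is \PSPACE-complete, although its path version is \NP-complete.
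\end{abstract}

\section{Introduction}

In a block-moving puzzle a robot walks on the free cells of a rectangular grid. The other cells hold fixed obstacles or movable boxes. In the \emph{path version} the robot has to reach a goal cell. In the \emph{storage version}, as in Sokoban~\cite{Cul}, it has to bring the boxes to a given set of cells.

For a direction $u\in\{N,E,S,W\}$ there are two ways to move a box from a cell $x$ to $x+u$. In the move $\push_u$ the robot steps from $x-u$ to $x$. In the move $\pull_u$ it steps from $x+u$ to $x+2u$. In both cases the one cell that was not occupied before the move must be free. Pulling is optional. A \emph{type} is a set of such moves, and a box admits exactly the moves of its type. For a set $T$ of types, $\Path(T)$ and $\Storage(T)$ are the two problems on boards whose boxes have types in $T$. The same definitions apply to $d$-dimensional boards, given as arrays. We call a type \emph{monotone} if it does not move a box in two opposite directions.

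Table~\ref{tab:status} lists some of these puzzles. \citet{Ritt} proved that pulling is \NP-hard and proposed to study boxes with \emph{handles}, which can be pulled only towards a side that has one. He asked whether restricted handles, or a combination of pushes and pulls, make the problem easier. Behind this is the question of \citet{DDHO} whether any interesting block-moving puzzle is tractable. \citet{Tem} showed \NP-hardness for one handle and for two opposite handles. He asked about restricted push directions and about the storage versions. \PSPACE-completeness of the path version is known for the three unrestricted types: all pulls~\cite{Pull}, all pushes~\cite{Check}, and all moves~\cite{PRB,DHL}. Pushing remains \PSPACE-complete even without obstacles~\cite{Gizmo}.

\begin{table}[t]
  \centering\footnotesize
  \caption{\small Path versions with fixed obstacles, one box moved at a time.}
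  \label{tab:status}
  \begin{tabular}{lll}
    \hline
    Moves & Earlier work & This paper\\
    \hline
    All pulls & \PSPACE-complete~\cite{Pull} & \\
    All pushes & \PSPACE-complete~\cite{Check} & \\
    All pushes and pulls & \PSPACE-complete~\cite{PRB,DHL} & \\
    One handle & \NP-hard~\cite{Tem} & \NP-complete\\
    Two opposite handles & \NP-hard~\cite{Tem} & \PSPACE-complete\\
    Push and pull from one side only & & \PSPACE-complete\\
    One push, or two opposite pushes & & \NP-complete\\
    Two opposite pushes and any third move & & \PSPACE-complete\\
    \hline
  \end{tabular}
\end{table}

In this paper we settle the path version for all sets of types.

\begin{theorem}\label{thm:path}
  Let $d\geq 2$, and let $T$ be a set of types, not all empty. Then $\Path(T)$ is \NP-complete if
  \begin{enumerate}
  \item[(a)] all types in $T$ are monotone, or
  \item[(b)] all moves of all types in $T$ are pushes along one and the same axis.
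  \end{enumerate}
  In every other case it is \PSPACE-complete.
\end{theorem}

\begin{theorem}\label{thm:storage}
  Let $d\geq2$. Then $\Storage(T)$ is in \NP\ if all types in $T$ are monotone, and \PSPACE-complete otherwise.
\end{theorem}

So, with fixed obstacles, no choice of moves gives a nontrivial tractable path problem unless $\mathsf P=\NP$. Of the 255 nonempty planar types, 50 give an \NP-complete and 205 a \PSPACE-complete puzzle. Case (b) is the unexpected one. There a box can go back and forth indefinitely, and the storage version is \PSPACE-complete, but a goal that can be reached at all can be reached without visiting a cell twice. One further move, even on another type of box, makes the path version \PSPACE-complete.

Hardness for a type does not imply hardness for a larger type, since extra moves can break a gadget. Each of our reductions therefore uses a few moves and tolerates many. Call the side $u$ of a type a \emph{drawer side} if the type contains $\pull_u$ and $\push_{-u}$. A type that is not monotone has a drawer side, two opposite pulls, or two opposite pushes. Sections~\ref{sec:drawer}--\ref{sec:push} treat these cases, relying on the earlier results for the three unrestricted types. Section~\ref{sec:np} treats the \NP-complete cases and assembles the two theorems. Until then we work in the plane.

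\section{Gadgets and rails}

In the figures \texttt{\#} is an obstacle, a dot is a free cell, and \texttt{X}, \texttt{Y}, \texttt{Z} are boxes. The other symbols are \emph{ports}, free cells where corridors of width one are attached. No box will be able to reach a port. A \emph{location} is a connected piece of corridor.

A plane network of gadgets can be laid out on a board of polynomial size. Corridors can wind around a gadget, so its orientation on the board is irrelevant, but the cyclic order of its ports matters. As a type need not be symmetric, we have to check that mirror images are available when we use them. Rotating or reflecting all types at once does not change the problem.

Most gadgets are made from the \emph{rail} in Figure~\ref{fig:rail}(a). Its \emph{track} consists of four cells $0,1,2,3$, numbered from the west, and cell $i$ leads to port $i$. The two cells south of cell~1 and the two cells north of cell~2 are its \emph{arms}. Unused ports and arms are filled with obstacles.

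\begin{figure}[t]
\centering
\begin{minipage}[t]{0.25\linewidth}
\begin{verbatim}
####2#
###..#
0.#.##
#.X..#
##.#.3
#..###
#1####
\end{verbatim}
(a)
\end{minipage}
\begin{minipage}[t]{0.25\linewidth}
\begin{verbatim}
########
###....B
#.X..Y##
A.###..#
######C#
\end{verbatim}
(b)
\end{minipage}
\caption{\small (a) The rail, with its box on cell 1. (b) The fork.}
\label{fig:rail}
\end{figure}

\begin{lemma}\label{lem:rail}
  The following holds for a box of any type on a rail.
  \begin{enumerate}
  \item[(a)] It stays on the track or in the arms, and leaves the track only if a robot in an arm pulls it. If that side is not a drawer side, it then blocks the arm forever.
  \item[(b)] It gets to cell 0 or 3 only by a push, and leaves it only by a pull along the track.
  \item[(c)] It never gets into an arm that the robot enters only from the track.
  \end{enumerate}
\end{lemma}
\begin{proof}
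  A push needs floor on two opposite sides of the box, and a pull needs two floor cells in line with it. With this, (a) and (b) can be read off the figure. For (c), the robot enters the arm across a free track cell, and no box can move there while the robot is in the arm or beyond it.
\end{proof}

\section{Hardness of drawers}\label{sec:drawer}

A \emph{locking 2-toggle} has two directed tunnels. When it is unlocked, either tunnel can be crossed forward. This locks it, and then the only possible crossing is backward through the same tunnel, which unlocks it. Reachability in planar networks of locking 2-toggles is \PSPACE-complete for each cyclic order of the four ports, if reflections are allowed~\cite[Theorem 10]{DHL}. For the type with all eight moves the gadget is built in~\cite[Section 8.1]{DHL}. We build it for every other type $\tau$ with a drawer side.

Going around the box, some drawer side of $\tau$ is followed clockwise by a side that is not one, and the same is true counterclockwise. We describe the gadgets assuming that $W$ is a drawer side and $N$ is not. By this observation both of their mirror images are available.

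A \emph{switch} is a rail without its south arm. We write $A,B,C$ for its ports $0,2,3$. It is \emph{shut} if the box is on cell~3. To obtain a \emph{toggle}, take a switch and its mirror image, join the ports $A$, and join the ports $B$. The remaining ports $C_1$ and $C_2$ lie on the outer face. Initially box~1 is on cell~1 and switch~2 is shut.

\begin{lemma}\label{lem:toggle}
  The robot can cross a toggle any number of times in alternating directions, starting from $C_1$ to $C_2$. No other sequence of crossings is possible.
\end{lemma}
\begin{proof}
  From $C_1$ the robot walks through $B$ to switch~2 and pulls its box to cell~1. It walks through $A$, pushes box~1 to cell~3, and leaves through $B$ and $C_2$. Now the two switches have exchanged their roles.

  For the converse, suppose first that both boxes stay on their tracks. Say that the robot is \emph{behind} if it is in the corridor $A$, or on a track between $A$ and the box. A box moves between cells 2 and 3 only while the robot is behind, and the robot ceases to be behind only through the arm of a shut switch. So whenever it is not behind, some switch is shut. When it leaves through $C_i$, the shut switch is the other one, and its box cannot be moved from outside. Hence the robot can enter only where it last left, and the crossings alternate.

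  Now suppose that the robot pulls box $i$ into its arm. It is not behind, so the other switch $j$ is shut. From now on $B$ is a dead end attached to cell~2 of switch $j$. Box $j$ therefore stays on its track and separates $C_j$ from $A$ and $C_i$. The robot can finish its current visit only at $C_i$, and no later crossing is possible.
\end{proof}

The \emph{fork} in Figure~\ref{fig:rail}(b) has a track with cells $0,\dots,4$, a \emph{gallery} above cells $2,3,4$, and a \emph{pocket} below cell~4. Join two forks at their ports $B$. Attach toggles pointing inward to $A_1$ and $A_2$, and toggles pointing outward to $C_1$ and $C_2$.

\begin{lemma}\label{lem:l2t}
  With this gadget the robot can make all crossings of a locking 2-toggle with tunnels $A_1\to C_2$ and $A_2\to C_1$, and no others.
\end{lemma}
\begin{proof}
  From $A_1$ the robot pushes $X_1$ to cell~3 and walks through the galleries to the second fork. It pulls $Y_2$ to cell~3, passes it through the gallery, and leaves through the pocket to $C_2$. Each of these moves can be undone. The other tunnel is symmetric.

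  For the converse, observe that a box can leave the track only by a vertical push at cell~4. If it is pushed south, it blocks the pocket forever, since $N$ is not a drawer side. A push north needs a robot in the pocket and a box on cell~4, and we will see that this does not occur.

  Suppose that all toggles have their initial directions. The robot can enter only at some $A_i$, say at $A_1$. It reaches the gallery only by leaving the track west of $X_1$. So at that moment $X_1$ and $Y_1$ are on cells 3 and 4, or the pocket is blocked. In the first case the only possible box moves in this fork are to push $Y_1$ into the pocket and to pull $X_1$ back. The latter cuts the robot off from the gallery until $X_1$ is on cell~3 again. Hence it cannot reach $C_1$. The toggle at $A_2$ points inward. So the robot leaves at $A_1$, which restores the directions of the toggles, or at $C_2$.

  If it leaves at $C_2$, then $Y_2$ is on the track west of cell~4. The toggles at $A_1$ and $C_1$ now forbid entry. Entering at $A_2$, the robot cannot move $Y_2$, so it cannot get $X_2$ beyond cell~2, cannot reach the gallery, and must leave at $A_2$ again. Entering at $C_2$, it finds cell~4 free, and is back in the situation of the previous paragraph.
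\end{proof}

\begin{theorem}\label{thm:drawer}
  If $\tau$ has a drawer side, then $\Path(\{\tau\})$ and $\Storage(\{\tau\})$ are \PSPACE-hard.
\end{theorem}
\begin{proof}
  Replace each locking 2-toggle of a planar network by the gadget, in the position after a crossing if it starts locked. This proves the first claim. For the second, attach to the goal a dead-end corridor with one more box, which has to be pushed one cell further in. All other boxes have to end where they started. A solution must pass the goal. Conversely, the robot can walk to the goal, push the extra box, and undo all its earlier moves.
\end{proof}

\section{Hardness of opposite pulls}\label{sec:pull}

We reduce from nondeterministic constraint logic. A \emph{constraint graph} is a plane cubic graph with two kinds of vertices. An OR vertex is satisfied if one of its edges points to it. An AND vertex has one blue and two red edges, and is satisfied if the blue edge or both red edges point to it. An orientation is \emph{valid} if all vertices are satisfied. For valid orientations we write $c\sim c'$ if $c'$ can be obtained from $c$ by reversing one edge at a time, always staying valid. It is \PSPACE-complete to decide whether $c\sim c'$, and also whether a given edge can be reversed in this way~\cite{HD,vdZ}. As in~\cite{Pull}, a robot that violates a constraint will lock itself in.

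Consider a rail whose box moves only by horizontal pulls, so that it is on cell 1 or~2. We call ports 0 and 3 its \emph{ends}, and ports 1 and 2 their respective \emph{exits}. Exactly one end is \emph{open}, that is, connected to its exit. A robot at the open end can close it by a pull. This opens the other end and leaves the robot at its own.

A \emph{diode} is a rail with its box on cell~1 and with ports 3 and 1 joined. Its entrance is port~2 and its exit is port~0. It is a small version of the one-way gadget of~\cite{Ritt}. To cross it, the robot pulls the box to cell~2, walks around to port~1, and pulls the box back as it leaves. A backward crossing is impossible. A robot coming from port~0 gets in only if the box is on cell~2, where it blocks the entrance, and pulling it back shuts the robot out again.

Given a constraint graph, subdivide each edge by four \emph{relays}. A relay is satisfied if one of its two edges points to it. Give each vertex and each face a location; we call the location of a vertex its \emph{room}. Replace each edge by a rail whose ends are joined to the two rooms. The edge points to the open end. Each exit leads through a diode to the face on its side, and each face leads through a diode to each room on its boundary.

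The two exits of a rail lie on opposite sides, and we can choose the sides by reflecting the rail from left to right. Of the five rails of an original edge, choose the middle three such that both exits of the second relay lead to one face, and both exits of the third relay to the other. In a valid orientation the robot can then walk between any two faces without changing anything.

Finally, we modify each AND vertex. Split its room into a room $R$, with the blue and the first red edge, and a room $R'$, with the second red edge. Add a diode from $R'$ to $R$. Put the exit of the first red edge on the side of the second, and lead its diode to $R'$ instead of the face. Keep only one entrance, from the face between the blue and the second red edge to $R'$.

Call the resulting board $M$. For an orientation $c$ of the original graph, let $P(c)$ be the placement of the boxes in which all five parts of each edge are oriented as in $c$, and all diodes are in their initial position.

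\begin{lemma}\label{lem:ncl}
  Allow only horizontal pulls in $M$. If $c\sim c'$, the robot can get from $P(c)$ to $P(c')$, starting and ending in any prescribed faces. If it can get from $P(c)$ to $P(c')$, starting and ending anywhere, then $c\sim c'$.
\end{lemma}
\begin{proof}
  A legal reversal of an original edge consists of five legal reversals in the subdivided graph. For each of them the robot enters the vertex that loses the edge, closes that end, and leaves through another open end. At an AND vertex it leaves through the blue edge after giving up a red one. After giving up the blue edge it leaves through the first red edge, $R'$, and the second red edge.

  Conversely, while the robot is away from the faces it is confined to one vertex $v$, and can only turn edges away from $v$. We claim that $v$ is satisfied when it gets out. This is clear for relays and OR vertices, and for an AND vertex left through the blue edge. Otherwise the robot leaves through the second red edge, which is open. If it has not been in $R$, it has changed nothing. If it has, its last passage from $R$ to $R'$ used the first red edge, which is therefore still open. This proves the claim.

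  So $v$ was satisfied throughout the visit, and all other vertices only gained edges. The same holds for a last, unfinished visit that ends in $P(c')$. Thus all orientations of the subdivided graph that occur are valid. In a valid orientation, the four relays of an original edge take at least four of its five parts, so at most one of its endpoints receives a part. Orient each original edge to the endpoint that received a part most recently. This gives a valid sequence from $c$ to $c'$.
\end{proof}

\begin{theorem}\label{thm:pull}
  If $\tau$ has two opposite pulls, then $\Path(\{\tau\})$ is \PSPACE-hard.
\end{theorem}
\begin{proof}
  Let $\pull_E,\pull_W\in\tau$. By Theorem~\ref{thm:drawer} we may assume that $\tau$ has no drawer side, and hence no horizontal push. If $\tau$ has all four pulls, it has no push at all, and the result is~\cite[Theorem 2.4]{Pull}. Otherwise we may assume $\pull_S\notin\tau$.

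  The box of a diode can then leave its track only into the north arm, where it blocks the entrance forever. So diodes still cannot be crossed backward. By Lemma~\ref{lem:rail}(c), the boxes of the edges stay on their tracks, and the proof of Lemma~\ref{lem:ncl} applies.

  Suppose that the given edge is to be turned towards $v$. Start the robot in a face. Put the goal on the track of the part incident to $v$, on the cell initially occupied by its box. The robot can reach this cell exactly if it can enter $v$ while that part points to $v$.
\end{proof}

A horizontal pull played backward is a horizontal push. Since $\sim$ is symmetric, this gives:

\begin{lemma}\label{lem:reverse}
  Lemma~\ref{lem:ncl} also holds if only horizontal pushes are allowed.\qed
\end{lemma}

\begin{theorem}\label{thm:store}
  If $\tau$ is not monotone, then $\Storage(\{\tau\})$ is \PSPACE-hard.
\end{theorem}
\begin{proof}
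  By Theorem~\ref{thm:drawer} we may assume that $\tau$ has no drawer side. After a rotation, its horizontal moves are then exactly the two pulls or exactly the two pushes. Take $M$ with initial placement $P(c)$, the robot in a face, and the storage cells $P(c')$. A box that leaves its track never returns, so a solution uses only horizontal moves. Now apply Lemma~\ref{lem:ncl} or~\ref{lem:reverse}.
\end{proof}

\section{Hardness of opposite pushes}\label{sec:push}

In this section some type $\sigma\in T$ contains both horizontal pushes, and some move in $T$ is not a horizontal push. By the previous sections we may assume that no type in $T$ has a drawer side or two opposite pulls. If $\sigma$ has all four pushes, it has no pull, and $\Path(\{\sigma\})$ is \PSPACE-hard by~\cite{Check}. Otherwise, after a reflection,
\[
  \{\push_E,\push_W\}\subseteq\sigma\subseteq\{\push_E,\push_W,\push_N,\pull_N\}.
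\]
Boxes have type $\sigma$ unless we say otherwise.

We turn the storage problem on $M$ into a path problem by making the robot inspect all boxes on its way to the goal. The idea of a final tour that closes the corridors and tests the gadgets comes from the checkable gadgets of~\cite{Check,Gizmo}. We give our own construction, since it has to work with very few moves, and since the robot must not be able to correct a box once the tour has begun.

\subsection{Doors and valves}

A \emph{latch} is a rail with its box on cell~1, entrance~0 and exit~1, and no other ports. We count it as crossed forward as soon as its box is pushed. Before that it cannot be crossed backward.

A \emph{door} has an entrance, an exit and a \emph{key}, and the following properties.
\begin{enumerate}
\item[(D1)] The robot can never pass between the key and the other two ports.
\item[(D2)] It can cross forward after a visit to the key, and not before.
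\item[(D3)] It cannot cross backward before it has crossed forward.
\end{enumerate}
A \emph{valve} has an entrance and an exit. It can be crossed forward, and satisfies (D3). After the first forward crossing it cannot be crossed backward, unless the robot first gets to the entrance by another way.

\begin{figure}[t]
\centering
\begin{minipage}[t]{0.23\linewidth}
\begin{verbatim}
###K###
P.#.#.I
#..X..#
##.#.##
##...##
#######
\end{verbatim}
(a)
\end{minipage}
\begin{minipage}[t]{0.23\linewidth}
\begin{verbatim}
########
###...##
###.#.##
O.#.X..#
#..Y.#.I
##.Z.###
########
\end{verbatim}
(b)
\end{minipage}
\begin{minipage}[t]{0.2\linewidth}
\begin{verbatim}
#####
K.X.#
##Y.Q
P.Z.#
#####
\end{verbatim}
(c)
\end{minipage}
\begin{minipage}[t]{0.23\linewidth}
\begin{verbatim}
#######
B...###
###.#.L
#.Y.X.#
A.###.#
#####R#
\end{verbatim}
(d)
\end{minipage}
\caption{\small (a) Valve made from a door. (b) Valve and (c) door made from pushes. (d) The core of the barrier.}
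\label{fig:doors}
\end{figure}

\begin{lemma}\label{lem:door}
  Valves and both mirror images of doors can be built with types in $T$.
\end{lemma}
\begin{proof}
  \emph{Case 1: some type $\rho\in T$ has a pull.} Orient the following gadget such that $\pull_E\in\rho$ and $\pull_S\notin\rho$. Both mirror images are available. If $\rho$ has one pull, either side can play the role of $S$. If it has two, say $\pull_E$ and $\pull_N$, then $(E,S)$ can be replaced by $(N,W)$.

  Take a rail without its north arm, with a box of type $\rho$ on cell~1. Port~3 is the key, port~1 is the entrance, and port~0 leads through a latch to the exit. The box cannot move west and cannot leave the track, which gives (D1). On cell~1 it can be moved only from the key or from port~0, and port~0 is protected by the latch. A pull from the key opens the way. This gives (D2) and (D3).

  For the valve, attach the key and the entrance of a door to $K$ and $P$ in Figure~\ref{fig:doors}(a). The valve leads from $I$ to the exit of the door. The box $X$ stays on its row of five cells: the branch to $K$ is a dead end, and no other cell of the row allows a vertical move of $\sigma$. To visit the key, the robot must push $X$. If it first pushes $X$ west, the way to $P$ is blocked, and $X$ can be pushed back only from the west end of the row, which the robot cannot reach. So it must take the lower bypass and push $X$ east. It can then visit the key and leave. Now $X$ blocks the way to $I$, and can be pushed back only from the side of $I$.

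  \emph{Case 2: no type has a pull.} Then some type $\rho$ has a vertical push. In Figure~\ref{fig:doors}(b) and (c), $Y$ has type $\rho$. We assume $\push_N\in\rho$, and otherwise reflect the two figures from top to bottom. Our arguments allow all four pushes for all boxes.

  The valve is Figure~\ref{fig:doors}(b) with a latch after $O$. From $I$ the robot takes the upper bypass, and pushes $X$ east, $Z$ west and $Y$ north. Conversely, to reach $O$ it must move $Y$. Pushing $Y$ west blocks the way to $O$ forever. So it must push $Y$ vertically, and this needs both vertical neighbors of $Y$ to be free of boxes. Hence $Z$ has been moved, and before that $X$. If $X$ is pushed west, it is stuck above $Y$ for as long as $Y$ stays in place. So $X$ has been pushed east, and it blocks the way to $I$ as in Case~1.

  The door is Figure~\ref{fig:doors}(c), with key $K$, a valve before $P$, and a latch after $Q$. Until the valve is crossed, $Z$ stays in place, so a robot from $K$ can only push $X$ east. Once the robot has crossed the valve, it can get out only by pushing $Z$ east and $Y$ north. This is possible exactly if $X$ has been pushed. Then $Y$ is stuck next to $X$ and seals off the key. Reflecting from left to right gives the mirror image.
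\end{proof}

\subsection{Closing and crossing a corridor}

A \emph{barrier} closes a corridor without giving access to it. In Figure~\ref{fig:doors}(d), the \emph{wire} runs from its \emph{outer end} $L$ to its \emph{inner end} $R$. The \emph{entrance} of the barrier is the location at $B$. Add a valve from $B$ to $A$ on the west side. Around it add a door with its key at $A$ and its entrance at $B$. The exit of this door is the \emph{exit} of the barrier. The cyclic order of the ports is outer end, entrance, exit, inner end. Both mirror images are available.

\begin{lemma}\label{lem:barrier}
  Until the entrance is visited, the wire can be used as a plain corridor, and the robot can leave it only at its ends. Suppose that the robot then visits the entrance and does not come to the ends of the wire. Then it cannot get onto the wire. It can reach the exit if the boxes are in their initial position. Once it has reached the exit, the outer end is cut off from all other ports forever.
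\end{lemma}
\begin{proof}
  Number the cells of the row of $X$ and $Y$ by $0,\dots,4$. From the wire the robot can only push $X$ to cell~2, which gives no access to $A$ or $B$. From $B$ it can then only pull $X$ into the corridor of $B$, blocking it forever. Apart from this, a robot coming from $A$ or $B$ stays west of $X$, and a robot coming from $A$ enters the row west of $Y$. So it never gets onto the wire.

  To reach the exit, the robot must cross the valve, visit the key, and return to $B$ along the row. This requires $Y$ on cell~3 and $X$ on cell~4. From the initial position it can achieve this by pushing $X$ from $B$ before it crosses the valve, and then pushing $Y$ from $A$. The only move left for $X$ is a push one cell north, where it is stuck. In both positions it blocks $L$.
\end{proof}

A \emph{cut} consists of two barriers on the same corridor, with their inner ends joined at a location $m$. A second path passes on one side of the corridor through the first barrier, the second barrier and a latch. It enters $m$ and continues on the other side. This is planar: the path goes from the exit of the first barrier around $m$ to the entrance of the second.

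A robot on the corridor could leave it at $m$. To prevent this we combine three cuts into the \emph{crossing} of Figure~\ref{fig:crossing}. Its second path passes, in this order,
\begin{center}
  valve, key 1, cut 1, valve, key 2, cut 2, door 1, cut 3, door 2, valve.
\end{center}

\begin{figure}[t]
  \centering
  \begin{tikzpicture}[yscale=0.75,every node/.style={font=\scriptsize},b/.style={draw,fill=white}]
    \draw[very thick] (-1.2,0) node[left]{$l$} -- (7.2,0) node[right]{$r$};
    \draw[->] (0,2.8) node[above]{top} -- (0,-2) -- (3,-2) -- (3,2) -- (6,2) -- (6,-2.9) node[below]{bottom};
    \draw[dashed] (0,1.2) -- node[above]{key 1} (3,1.2);
    \draw[dashed] (3,-1.2) -- node[below]{key 2} (6,-1.2);
    \node[b] at (0,2.1) {valve};
    \node[b] at (0,0) {cut 1};
    \node[b] at (0,-1.2) {valve};
    \node[b] at (3,0) {cut 2};
    \node[b] at (3,1.2) {door 1};
    \node[b] at (6,0) {cut 3};
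    \node[b] at (6,-1.2) {door 2};
    \node[b] at (6,-2.1) {valve};
  \end{tikzpicture}
  \caption{\small The crossing. The dashed corridors are dead ends leading to the keys.}
  \label{fig:crossing}
\end{figure}

\begin{lemma}\label{lem:crossing}
  Until the top is visited, the robot can use the crossing as a plain corridor between $l$ and $r$, and cannot leave at the top or the bottom. If it has only used it in this way, it can cross from top to bottom. Once it has crossed the top valve, it can leave only at the bottom, and after that $l$ and $r$ are dead ends.
\end{lemma}
\begin{proof}
  Let $m_i$ be the middle of cut $i$. By Lemma~\ref{lem:barrier}, a robot that follows the second path reaches $m_i$ only after it has closed both barriers of cut $i$. Their outer ends are then cut off, so the robot does not get to $l$, to $r$, or to the wires of the other barriers. Hence a robot that has crossed the top valve is confined to the second path and the closed cuts. It gets out only at the bottom, after it has closed all six barriers. It can do so if the boxes are in their initial positions.

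  Now suppose that the top has not been visited, so door~1 is closed. Because of the latches, a robot on the corridor can follow the second path only forward from some $m_i$. From $m_2$ it gets only to door~1. From $m_3$ it gets only to door~2, which is closed unless key~2 has been visited. But key~2 can be reached only through the valve after $m_1$. A robot that crosses this valve is confined as above, and stays between the valve and door~1 forever.
\end{proof}

\subsection{The inspection}

\begin{theorem}\label{thm:push}
  If some type in $T$ contains both horizontal pushes, and some move in $T$ is not a horizontal push, then $\Path(T)$ is \PSPACE-hard.
\end{theorem}
\begin{proof}
  We keep the assumptions made at the beginning of this section. Take $M$ with placement $P(c)$ and the robot in a face $f$. A half turn of a rail preserves the cyclic order of its ports. So we can lay out every rail, including those of the diodes, such that its cell in $P(c')$ is the one with the south arm. We number the track such that this is cell~1.

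  Draw a curve $\Gamma$ that starts at $f$ with a valve and ends at the goal. First $\Gamma$ crosses each of the four corridors of each rail, close to the rail. We call the pieces between the rail and these crossings its \emph{stubs}; $\Gamma$ does not cross them again. Then $\Gamma$ makes two \emph{tests} at each rail, first from stub 2 to stub 3, and then from stub 0 to stub~1. For a test from stub $i$ to stub $j$, the curve passes the key of a new door and enters stub $i$ through a valve. It resumes at stub $j$ with that door, followed by a valve.

  The curve may cross the corridors of $M$ and itself, and it can be drawn with polynomially many such points. Replace each by a crossing, such that $\Gamma$, or its later passage, runs from top to bottom.

  If $c\sim c'$, the robot reaches $P(c')$ and returns to $f$ by Lemma~\ref{lem:reverse}. It then follows $\Gamma$. In the first test of a rail it walks over cells 2 and 3. In the second it pushes the box to cell~2 and leaves through the south arm.

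  Conversely, suppose that the robot reaches the goal. Before it crosses the first valve it stays in $M$, or is trapped in a crossing. This follows from Lemma~\ref{lem:crossing} and from the valves and closed doors at the stubs. Let $P$ be the placement of the boxes of $M$ when it crosses the first valve.

  From then on the robot must follow $\Gamma$ in order, and never returns to the entrance of a valve of $\Gamma$ that it has crossed. We see this by induction along $\Gamma$. For the crossings it is Lemma~\ref{lem:crossing}. When the robot enters a rail for a test, all four stubs are dead ends, except for the test connections. In the first test, the valve and the door of the second test are still closed. So the robot finds the box as in $P$, and can only continue at stub~3.

  It cannot do so if the box is on cell~3, where it is stuck. It cannot do so if the box is in the north arm, or on cell~2, from where it can only be pulled into that arm. The box is never in the south arm. So it is on cell 0 or~1, and the robot cannot move it east. In the second test a box on cell~0 blocks the way forever. Hence the box was on cell~1 in $P$. In the second test the robot stays west of the box, so it cannot get to stub~3 again, and can only continue at stub~1. This completes the induction.

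  Thus $P=P(c')$. A box that leaves its track never returns, so $P$ was reached by horizontal pushes in $M$. By Lemma~\ref{lem:reverse}, $c\sim c'$.
\end{proof}

\section{The \NP-complete variants}\label{sec:np}

A box of a monotone type changes each coordinate in only one direction, so it moves only polynomially often. Between two box moves the robot can take a shortest walk. Hence $\Path(T)$ and $\Storage(T)$ are in \NP\ if all types are monotone. For pushes along one axis we use a shortcut argument, related to the one for non-interacting gadgets in~\cite[Theorem 2]{DHL}.

\begin{lemma}\label{lem:short}
  In any dimension, suppose that all moves are pushes along one axis. If the robot can reach the goal, it can do so without visiting a cell twice.
\end{lemma}
\begin{proof}
  Fix a solution, the \emph{long run}. For a visited cell $x$, let $t(x)$ be the time of its first visit. Going back from the goal, always to the cell from which the current cell was first entered, gives a path $x_0,\dots,x_n$ from the start to the goal with $t(x_0)<\dots<t(x_n)$. We claim that the robot can follow this path from the initial position. Call this the \emph{short run}. We show by induction that its $i$-th step is legal, and that if it pushes a box, the long run makes the same push of the same box at time $t(x_i)$. We use that a box leaves a cell only when the robot enters that cell.

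  Let $x=x_i$ and $u=x_i-x_{i-1}$. If $x$ is free in the short run, there is nothing to prove. Otherwise it holds a box $\beta$, which was there initially or was pushed there in an earlier step. By induction $\beta$ is on $x$ in the long run at some time before $t(x)$, and so it stays there until $t(x)$. Hence the long run pushes $\beta$ from $x$ to $z=x+u$ at time $t(x)$.

  It remains to show that $z$ is free in the short run. Suppose that it holds a box $\gamma$, necessarily different from $\beta$. By induction $\gamma$ is on $z$ in the long run at some time before $t(x)$, and it must leave $z$ before $t(x)$. It is not pushed in direction $u$, since the robot would have to stand on $x$. So it is pushed to $x$, and stays there until $t(x)$. This gives $\gamma=\beta$, a contradiction.
\end{proof}

For hardness we use two \NP-complete problems. The first asks, for a graph drawn in the plane with crossings, whether two vertices $s$ and $t$ are joined by a path in which no two edges cross~\cite{KLN}. Replacing each edge by two opposite arcs drawn side by side, we may assume that the graph is directed. The second is 3-SAT for formulas whose incidence graph is drawn without crossings together with a cycle $\kappa$ that visits first all variables and then all clauses, such that positive occurrences lie inside $\kappa$ and negated ones outside~\cite[Theorem 10]{Pilz}.

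\begin{theorem}\label{thm:np}
  If a nonempty planar type $\tau$ has no drawer side and no opposite pulls, then $\Path(\{\tau\})$ is \NP-hard.
\end{theorem}
\begin{proof}
  \emph{Case 1: $\tau$ has a push.} Let $\push_E\in\tau$, so $\pull_W\notin\tau$. We may assume $\pull_S\notin\tau$, so latches are available. We reduce from the first problem. Each vertex becomes a location. The crossing points divide the arcs into pieces, and each piece gets a latch.

  At a crossing point of arcs 1 and 2, take a switch and its reflection from top to bottom, both with the box on cell~1, and join their ports $B$. The other ports have the cyclic order $A_1,C_1,C_2,A_2$. Arc~1 enters at $A_1$ and leaves at $C_2$. Arc~2 enters at $A_2$ and leaves at $C_1$. The robot can follow a path without crossings, by pushing one box to cell~3 at each crossing point.

  Conversely, because of the latches, the robot cannot reach $C_1$ or $C_2$ before it has reached $B$. It first reaches $B$ from some $A_i$, with box $i$ on cell~3. This box is stuck and blocks $C_i$ forever. So at each crossing point at most one outgoing latch is ever crossed, and only after the incoming latch of the same arc. Hence the arcs all of whose latches are crossed do not cross each other. Every visited vertex other than $s$ is first reached along such an arc from a vertex visited earlier. If $t$ is visited, this gives the required path.

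  \emph{Case 2: $\tau$ has no push.} Then $\tau$ is $\{\pull_E\}$ or $\{\pull_E,\pull_N\}$ up to rotation. Both types have a mirror symmetry, so every gadget has a mirror image. We reduce from the second problem.

  Take the door from Case~1 of Lemma~\ref{lem:door} without its latch. Without pushes it is closed in both directions until the key is visited, and can then be opened for good. Joining its key to its entrance gives a latch.

  For a variable, take a rail reflected from top to bottom, with its box on cell~1, together with a mirror image of it. Join the two ports~3 to a location $A$, and the ports 2 and~0 to a location $B$. The two ports~1 are the \emph{literals}, the positive one inside $\kappa$ and the negative one outside. Only entrances of latches will be attached to them. So a literal is first reached from its track, after the box has been pulled to cell~2, where it is stuck. No box is ever pulled into an arm.

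  From $B$ the robot can pull one box to cell~2, return through $A$ and the other rail, and walk to the corresponding literal. If it also pulls the second box, it is locked in $A$. So it can reach either literal, but not both.

  Both literals lead through latches to the location $B$ of the next variable, or to the first clause. A clause consists of two doors in parallel along $\kappa$, with one key inside and one outside. Each literal leads through latches to the keys on its side of the clauses that contain it. The robot starts at the first variable, and the goal follows the last clause. It can walk back through latches that it has opened, but only to locations it has already visited. So it can reach the goal exactly if some choice of literals opens a door of every clause.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:path} and~\ref{thm:storage}]
  All problems are in \PSPACE\ by Savitch's theorem. Membership in \NP\ was shown at the beginning of this section and in Lemma~\ref{lem:short}.

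  Let $d=2$. In cases (a) and (b) of Theorem~\ref{thm:path}, Theorem~\ref{thm:np} applies to any nonempty type in $T$. Otherwise some type is not monotone. If it has a drawer side or opposite pulls, use Theorem~\ref{thm:drawer} or~\ref{thm:pull}. If not, it has opposite pushes, say horizontal ones. Since (b) fails, Theorem~\ref{thm:push} applies. Hardness of the storage version is Theorem~\ref{thm:store}.

  For $d>2$ use boards that lie in a coordinate plane. In cases (a) and (b), choose a plane that contains some move. If a type moves in both directions along an axis, choose a plane through this axis. If (b) fails, choose it such that it also contains a move other than a push along this axis. The planar results for the restricted types give the claimed hardness.
\end{proof}

\section{Open questions}

For monotone types we have only shown that the storage version is in \NP. Is it \NP-hard for each nonempty one? All our constructions use fixed obstacles. It would be interesting to know how the classification changes when every box has a nonempty type and there are no obstacles; a tractable puzzle could still exist there.

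The proof of Lemma~\ref{lem:short} uses that a push moves one box by one cell. Does the path version with horizontal pushes stay in \NP\ if the robot can push several boxes at once, or if the boxes slide?

\end{document}
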